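# Causal Representation Learning for Instantaneous Feedback and Hidden Confounding in Interactive Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

When a system is faster than the camera that films it, causal effects act within a single frame. iCITRIS recovers causal variables from interventions in such sequences, assuming that the instantaneous effects are acyclic and unconfounded. We remove both assumptions. For nonparametric systems with bi-Lipschitz mechanisms, Gaussian-type tails and sufficient dependence on the past, we prove that one partially-perfect intervention identifies its unknown target. The observation function may be any homeomorphism, the graph may contain feedback loops, and the noise terms may be dependent. Neither faithfulness nor genericity is needed. With independent noise and contractive feedback, one intervention per variable also identifies the cyclic graph and all mechanisms. With independent noise, logarithmically many regimes identify multidimensional variables. Finally, we show that interventional likelihood ratios are the principal minors of one matrix. For faithful systems with arbitrary tails, this implies that interventions on at most three variables determine all others, while interventions on two do not.

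## 1 Introduction

Causal representation learning asks for the variables behind high-dimensional observations and for the causal relations among them. For videos of an interactive system, CITRIS (Lippe et al., 2022) answers this question when every effect takes at least one frame. iCITRIS (Lippe et al., 2023a) admits faster effects by using *partially-perfect* interventions, which cut a variable off from its instantaneous parents but let it depend on the past.

A slow camera, however, produces more than directed instantaneous edges. Consider a heater with a thermostat. Between two frames, the heater warms the room, the room turns the heater down, and an unseen draught disturbs both. The instantaneous graph then has a cycle and a hidden confounder. iCITRIS excludes both, and its authors name cycles as an open direction.

The obstacle is that the likelihood no longer factorizes into one term per variable. Changing one mechanism can change the likelihood through every variable of the system. We show that the dependence of the intervention on the past overcomes this. Our contributions are:

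- We prove that one partially-perfect intervention identifies its target under feedback and hidden confounding, even if no other variable is ever intervened on (Theorem 3.3).
- For independent noise, we identify the whole latent feedback system from one intervention per variable (Theorem 3.4). We also identify multidimensional variables from logarithmically many regimes with unknown targets (Theorem 3.5).
- Without tail or Lipschitz conditions, we prove that three simultaneous targets suffice for faithful systems of any size, and that two do not (Theorem 4.2).

**Related Work.** For acyclic models with general mixing, von Kügelgen et al. (2023) and Varıcı et al. (2024) use two perfect interventions per variable. The former also treat one intervention per variable for two variables, under a genericity condition. Li et al. (2024) allow confounding when the graph is known. Logarithmic designs are studied by Lippe et al. (2023b), by Lee et al. (2026) and in arXiv:2612.07642. Instantaneous dependence has also been approached through sparsity (Li et al., 2025), nonstationarity (Yamada et al., 2026) and a known grouping of the observations (Morioka & Hyvärinen, 2024).

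Closest on cycles are Dadgostari & Nazemi (2026). They identify linear feedback systems under linear mixing. Under nonlinear mixing they recover independent source blocks, but not the mechanisms. For observed variables, cyclic models are studied by Hyttinen et al. (2012), Bongers et al. (2021) and Sethuraman et al. (2023). Methods based on conditional independence can need interventions on all but one variable of a strongly connected component (Mokhtarian et al., 2023). We know of no earlier result that identifies a nonparametric latent feedback system under general mixing from one intervention per variable.

Our use of extreme conditioning values is a form of identification at infinity (Chamberlain, 1986). Section 4 draws on the study of matrices with equal principal minors (Loewy, 1986). Aravind et al. (2026) show that minors of order at most four determine all others for the irreducible blocks of $(A+D)^{-1}$, with $D$ a generic diagonal matrix. We use their diagonal perturbation and lower four to three by a different argument.

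## 2 Relevant Background and Definitions

We first extend the temporal intervened sequences of Lippe et al. (2023a) to feedback and confounding, and then say what it means to identify them.

### 2.1 Temporal Intervened Sequences with Feedback

The state $C^t\in\mathbb R^K$ is observed through a frame $X^t=h(C^t,E^t)$. The observation noise $E^t$ is independent of everything else and has a fixed law with full support on a Euclidean space. The map $h$ is a homeomorphism onto the frame space $\mathcal X$. We write $c(x)$ for the state of a frame $x$, and $u=X^t$ for the previous frame. All mechanisms depend on $u$ only through $c(u)$.

The next state solves the equations
$$F_i(C^{t+1},u)=\epsilon_i,\qquad i\in[K]=\{1,\dots,K\}.$$
Solving the $i$-th equation for $C_i^{t+1}$ gives the usual form $C_i^{t+1}=f_i(C_{-i}^{t+1},C^t,\epsilon_i)$. The variables on which $f_i$ depends are the instantaneous and temporal parents of $C_i$. Cycles are allowed. The noise $\epsilon$ has a joint density $\nu(\cdot\mid u)$, and dependence among its entries represents hidden confounding.

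A *partially-perfect intervention* on $C_i$ replaces its equation by $G_i(C_i^{t+1},u)=\eta_i$, with fresh independent noise $\eta_i$. It gives $C_i^{t+1}$ a density $q_i(c_i\mid u)$. For a target set $S$, let $F^S$ have components $G_i$ for $i\in S$ and $F_i$ otherwise. Let $A=D_cF$, and let $A_T$ be its principal submatrix on $T$. By a change of variables (cf. Mooij et al., 2011), the next state has density
$$p_S(c\mid u)=\prod_{i\in S}q_i(c_i\mid u)\cdot\nu_{S^c}\big(F_{S^c}(c,u)\mid u\big)\cdot|\det A_{S^c}(c,u)|, \tag{1}$$
where $\nu_{S^c}$ is a marginal of $\nu$. The law of the next frame is $P_S(\cdot\mid u)$.

### 2.2 Identifiability Class

The data consist of the observational regime and some interventional regimes. The learner knows which regime is observational, but never sees the values that interventions assign. A model $\mathcal M$ is a second system on $\mathcal X$, whose objects carry hats.

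**Definition 2.1.** A model $\mathcal M$ **reproduces** the regime $S$ of a system $\mathcal S$ with targets $\hat S$ if $\hat P_{\hat S}(\cdot\mid u)=P_S(\cdot\mid u)$ for all $u$. For the observational regime we require $\hat S=\emptyset$. A variable $\hat C_j$ **identifies** $C_i$ if $\hat c_j(x)=T(c_i(x))$ for all $x\in\mathcal X$ and some homeomorphism $T$.

## 3 Identifying Causal Variables with Feedback and Confounding

We first explain why the acyclic argument fails and then state our main results. All proofs are in Appendix A.

### 3.1 Challenges of Feedback

**Lemma 3.1.** *Suppose the $\epsilon_i$ are independent with densities $\nu_i$, and all principal minors of $A$ are positive. Then*
$$\frac{p_S}{p_\emptyset}=\det M_S,\qquad M=\operatorname{diag}\Big(\frac{q_i}{\nu_i(F_i)}\Big)A^{-1}.$$

This follows from (1) and Jacobi's identity $\det A_{S^c}=\det A\cdot\det (A^{-1})_S$.

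For an acyclic graph, $M$ is triangular in a causal order, so likelihood ratios multiply. Single-target regimes then determine the regime $S=[K]$, in which the variables are conditionally independent. With feedback, the ratio for a pair already contains the additional term $-M_{ij}M_{ji}$. With confounding, the lemma itself fails.

### 3.2 Identifying a Causal Variable from One Intervention

**Definition 3.2.** A system is **regular** if there is a constant $\Lambda\geq1$ such that, for all $u$:

1. every $F^S(\cdot,u)$ is a $C^1$, $\Lambda$-bi-Lipschitz bijection of $\mathbb R^K$, and $\partial_iG_i>0$;
2. the $\eta_i$ are standard Gaussian, and $\nu(\cdot\mid u)$ is $C^1$ with
$$\Lambda^{-1}|\epsilon|^2-\Lambda\le-\log\nu\le\Lambda(1+|\epsilon|^2),\qquad|\nabla\log\nu|\le\Lambda(1+|\epsilon|).$$

The second condition admits every nondegenerate correlated Gaussian and every finite mixture of such Gaussians. In particular, confounding need not be weak.

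Let $a^S(u)$ be the zero of $F^S(\cdot,u)$. We call $a=a^\emptyset$ the *natural successor* of $u$, and $m_i=a_i^{[K]}$ the *centre* of the intervention on $C_i$. We use three assumptions about the influence of the past.

- **(A1) Memory.** The map $a$ is onto $\mathbb R^K$.
- **(A2) Displacement.** For every $\ell$, the set $\{a(u):|m_i(u)-a_i(u)|\le\ell\}$ lies in a Borel set $Z_\ell$ with $\operatorname{vol}(Z_\ell\cap\{|c|\le R\})=o(R^K)$ as $R\to\infty$.
- **(A3) Leverage.** There are frames $u_n$ with $|m_i(u_n)|\to\infty$ and $|F_{-i}(0,u_n)|=o(|m_i(u_n)|)$.

By (A2), the intervention usually moves its target away from where it would have gone. By (A3), the past can move the intervention more than it moves the other mechanisms.

For example, let
$$C_i^{t+1}=w_iC_i^t+b_i(C_{-i}^{t+1},C^t)+\epsilon_i,\qquad\text{with interventions}\quad C_i^{t+1}=\beta_iC_i^t+\eta_i .$$
Here $b$ is any bounded $C^1$ map that is a uniform contraction in the current state. The assumptions hold whenever all $w_j\ne0$ and $\beta_i\notin\{0,w_i\}$.

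More generally, let $F=(I-J)c-Wc(u)+O(1)$ be continuous, and let $m_i=\langle r_i,c(u)\rangle+O(1)$. Then (A1) holds by Brouwer's theorem if $W$ is invertible. In that case (A2) holds if $r_i$ differs from row $i$ of $(I-J)^{-1}W$, and (A3) holds if $r_i$ is outside the span of the rows $W_j$, $j\ne i$.

**Theorem 3.3.** *Let $\mathcal S$ be regular and satisfy (A1)–(A3) for a variable $C_i$. Let $\mathcal M$ be any regular model that satisfies (A1). If $\mathcal M$ reproduces the observational regime, and reproduces the regime $\{i\}$ with a single target $\hat C_j$, then $\hat C_j$ identifies $C_i$.*

Intuitively, consider the natural successor of $u$ under the intervention. It is unlikely only because its $i$-th coordinate is far from the centre. The log-likelihood there is therefore steep in that coordinate alone, in any model that fits. This aligns the level sets of $c_i$ and $\hat c_j$ at large scales. We then use (A3) to turn this approximate alignment into an exact one at every frame.

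Assumption (A2) cannot be dropped. Let $C^{t+1}=C^t+\epsilon$ in $\mathbb R^2$, with correlated standard Gaussian entries, and let $G_i=c_i-c_i(u)$. Then (A1) and (A3) hold, but interventions on $C_1$ and on $C_2$ produce the same law.

### 3.3 Identifying the Cyclic Graph and the Mechanisms

Call a regular system **contractive** if $D_cF(\cdot,u)$ is Lipschitz, $\partial_iF_i>0$, and, in suitable fixed units for the variables,
$$\sum_{j\ne i}|\partial_jF_i|\le\kappa\,\partial_iF_i\qquad\text{for some }\kappa<1.$$
This makes repeated updates within a frame converge to the equilibrium. For acyclic regular systems, the inequality can always be met by rescaling.

**Theorem 3.4.** *Let $\mathcal S$ and $\mathcal M$ be contractive, with $K$ variables each and noise $\mathcal N(0,I)$. Suppose $\mathcal S$ satisfies (A1)–(A3) for every variable and $\mathcal M$ satisfies (A1). Suppose $\mathcal M$ reproduces the observational regime, and reproduces each of the $K$ single-target regimes with some single target. Then, after relabelling, $\hat C_i$ identifies $C_i$ and*
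$$\hat F_i(\hat c(x),u)=\pm F_i(c(x),u),\qquad \hat G_i(\hat c_i(x),u)=\pm G_i(c_i(x),u)\qquad\text{for all }i,x,u.$$
*Hence the two systems have the same instantaneous and temporal graphs, and agree on all joint interventions and counterfactuals of the causal variables.*

For $K\ge2$, no intervention can be omitted. As in Lemma 3.2 of Lippe et al. (2023a), a variable $C_k$ that is never targeted can be replaced by $C_k+\delta C_j$, with $j\ne k$ and $\delta$ small.

### 3.4 Identifying Multidimensional Causal Variables

Consider regimes $S_1,\dots,S_L$ that target each coordinate exactly $r\ge1$ times. The *signature* of coordinate $k$ is $\{e:k\in S_e\}$. Coordinates with equal signatures are always intervened on together, and form one multidimensional causal variable.

A vector function $v(u)$ *escapes along axis $k$* if there are frames $u_n$ with $|v_k(u_n)|\to\infty$ and $v_l(u_n)=o(|v_k(u_n)|)$ for all $l\neq k$. We replace (A1)–(A3) by the following.

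- **(B)** The map $m$ escapes along every axis. For each $e$, the map $\Delta^e=a^{S_e^c}-m$ escapes along every axis $k\in S_e$.

In the first example above, (B) holds whenever $\beta_k\notin\{0,w_k\}$ for all $k$.

**Theorem 3.5.** *Let $\mathcal S$ and $\mathcal M$ be regular with noise $\mathcal N(0,I)$. Suppose $\mathcal M$ reproduces the observational regime, and reproduces $S_1,\dots,S_L$ with targets $\hat S_1,\dots,\hat S_L$. Suppose both target each coordinate exactly $r$ times and satisfy (B). Then they have the same signatures, and each causal variable of $\mathcal M$ identifies the causal variable of $\mathcal S$ with the same signature.*

The targets, the number of variables and their dimensions are all unknown here. With $r=\lfloor L/2\rfloor$, it takes only $L=\log_2n+O(\log\log n)$ regimes to give $n$ variables distinct signatures.

## 4 Identifying Feedback Systems without Tail Conditions

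Section 3 relies on bounds that hold uniformly over extreme frames. We now give a result that needs no such bounds and also covers circular variables.

In this section, targets are observed, $h$ is a diffeomorphism and there is no observation noise. Each $C_i$ takes values in $\mathbb R$ or $\mathbb R/\mathbb Z$. The noise terms $\epsilon_i,\eta_i$ take values in the same space and are independent, with smooth positive densities. The maps $F,G$ are smooth, and every $F^S(\cdot,u)$ is an orientation-preserving diffeomorphism. The parents of $C_i$ are the variables on which its conditional density $\nu_i(F_i)\partial_iF_i$ depends.

For a cycle $\gamma=(i_1\dots i_k)$ of distinct indices, let $w_M(\gamma)=M_{i_1i_2}\cdots M_{i_ki_1}$, and let $\bar\gamma$ be the reversed cycle.

**Definition 4.1.** A *coincidence* is an equation $M_{ij}=0$ with $i\ne j$, or $w_M(\gamma)=w_M(\bar\gamma)$ with $\gamma$ of length three or four. An invertible matrix $M$ is **faithful** if every coincidence that it satisfies is also satisfied by $M(y)=(M^{-1}+\operatorname{diag}y)^{-1}$ for all $y$ near $0$. A system is faithful if $A^{-1}$ is faithful at almost every $(c,u)$.

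Changing $y$ changes how strongly each variable responds to its parents. Coincidences are rational equations in these gains. By Fubini's theorem, a system $C_i^{t+1}=g_if_i(C^{t+1}_{-i},C^t)+\epsilon_i$ is therefore faithful for almost every admissible gain vector $g$, whatever the graph and the functions $f_i$.

**Theorem 4.2.** *Let $\mathcal S$ and $\mathcal M$ be faithful, and let $\hat P_S=P_S$ for all $|S|\le3$.*

1. *Then $\hat P_S=P_S$ for all $2^K$ target sets.*
2. *Suppose also that, for every $c$, the $2K+1$ functions $1$, $\partial_i\log q_i$, $\partial_i^2\log q_i$ of $u$ are linearly independent. Suppose that for each $i$, the law of $C_i$ differs between the regimes $[K]$ and $[K]\setminus\{i\}$ for some $u$. Then $\hat C_i$ identifies $C_i$ for all $i$, and the graphs agree.*
3. *With $|S|\le2$ in place of $|S|\le3$, both statements fail for $K=4$.*

The linear independence condition is the variability assumption of Hyvärinen et al. (2019). We impose it on the interventions only.

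## 5 Conclusion and Discussion

We have shown that neither acyclicity nor causal sufficiency is needed to identify causal variables from partially-perfect interventions. An intervention that depends on the past reveals its own target. With independent noise and contractive feedback, one such intervention per variable reveals the whole system.

These are population-level results. The proofs of Section 3 use rare transitions from extreme frames, so they give no useful sample bounds. Our equations describe feedback that settles within a frame, which does not cover every subsampled process. Under confounding, we identify scalar variables and make no claim about the graph. Finally, the counterexample in Theorem 4.2 uses circular variables. Whether pairs suffice for real variables with arbitrary tails remains open.

## References

- Aravind, Chatterjee, Ghosh, Gurjar, Raj, Saha (2026). Learning read-once determinants and the principal minor assignment problem. arXiv:2603.04255.
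- Bongers, Forré, Peters, Mooij (2021). Foundations of structural causal models with cycles and latent variables. *Ann. Statist.*
- Chamberlain (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics*.
- Dadgostari, Nazemi (2026). Equilibrium causal games. arXiv:2607.19531.
- Hyttinen, Eberhardt, Hoyer (2012). Learning linear cyclic causal models with latent variables. *JMLR*.
- Hyvärinen, Sasaki, Turner (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.
- Lee, Jin, Aragam (2026). Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Li, Pan, Bareinboim (2024). Disentangled representation learning in non-Markovian causal systems. *NeurIPS*.
- Li, Shen, et al. (2025). On the identification of temporally causal representation with instantaneous dependence. *ICLR*.
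- Lippe, Magliacane, Löwe, Asano, Cohen, Gavves (2022). CITRIS: Causal identifiability from temporal intervened sequences. *ICML*.
- Lippe et al. (2023a). Causal representation learning for instantaneous and temporal effects in interactive systems. *ICLR*.
- Lippe et al. (2023b). BISCUIT: Causal representation learning from binary interactions. *UAI*.
- Loewy (1986). Principal minors and diagonal similarity of matrices. *Linear Algebra Appl.*
- *Logarithmic interventions suffice for nonlinear causal representation learning* (2026). arXiv:2612.07642.
- Mokhtarian, Salehkaleybar, Ghassami, Kiyavash (2023). A unified experiment design approach for cyclic and acyclic causal models. *JMLR*.
- Mooij, Janzing, Heskes, Schölkopf (2011). On causal discovery with cyclic additive noise models. *NeurIPS*.
- Morioka, Hyvärinen (2024). Causal representation learning made identifiable by grouping of observational variables. *ICML*.
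- Sethuraman et al. (2023). NODAGS-Flow: Nonlinear cyclic causal structure learning. *AISTATS*.
- Varıcı, Acartürk, Shanmugam, Tajer (2024). General identifiability and achievability for causal representation learning. *AISTATS*.
- von Kügelgen et al. (2023). Nonparametric identifiability of causal representations from unknown interventions. *NeurIPS*.
- Yamada, Morioka, Kawahara (2026). Causal representation learning with instantaneous and lagged relations via nonstationarity. arXiv:2610.03452.

## A Proofs

### A.1 Preliminaries

The letter $B$ denotes positive constants that may change from line to line. Unless stated otherwise, $B$ and $O(1)$ depend only on the two systems.

Let $\lambda$ be the image under $h$ of the product of Lebesgue measure and the law of $E$. Then $P_S(\cdot\mid u)$ has density $p_S(c(x)\mid u)$ with respect to $\lambda$.

**Lemma A.1.** *If $\mathcal M$ reproduces the observational regime, there is a continuous $\rho>0$ on $\mathcal X$ with $\hat\lambda=\rho\lambda$. For every reproduced regime,*
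$$p_S(c(x)\mid u)=\rho(x)\,\hat p_{\hat S}(\hat c(x)\mid u)\qquad\text{for all }x,u.$$

*Proof.* Fix $u_0$ and set $\rho(x)=p_\emptyset(c(x)\mid u_0)/\hat p_\emptyset(\hat c(x)\mid u_0)$. Equality of the laws at $u_0$ gives $\hat\lambda=\rho\lambda$. For each $u$, the displayed identity then holds $\lambda$-almost everywhere. Both sides are continuous in $x$, and $\lambda$ has full support. ∎

**Lemma A.2.** *In a regular system, the marginal $\nu_{-1}$ of $\epsilon_{-1}$ satisfies the bounds of Definition 3.2 with a larger constant.*

*Proof.* The bounds on $-\log\nu_{-1}$ follow by integrating over $\epsilon_1$. They give
$$\mathbb E\big[e^{\epsilon_1^2/(2\Lambda)}\mid\epsilon_{-1}\big]\le Be^{B|\epsilon_{-1}|^2}.$$
By Jensen's inequality, $\mathbb E[|\epsilon_1|\mid\epsilon_{-1}]\le B(1+|\epsilon_{-1}|)$. The gradient bound now follows from $\nabla\log\nu_{-1}=\mathbb E[\nabla_{-1}\log\nu\mid\epsilon_{-1}]$. ∎

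### A.2 Theorem 3.3 - Proof

Give the target the index $1$ in both systems, and define
$$U(x,u)=-\log\nu(F\mid u),\qquad V(x,u)=-\log\nu_{-1}(F_{-1}\mid u),\qquad g(x,u)=G_1,$$
where $F$ and $G_1$ are evaluated at $(c(x),u)$. All Jacobian determinants are bounded away from $0$ and $\infty$. So (1) and Lemma A.1 give, uniformly in $(x,u)$,
$$U=\hat U-\log\rho+O(1),\qquad \tfrac12g^2+V=\tfrac12\hat g^2+\hat V-\log\rho+O(1). \tag{2}$$

**Step 1: The two state spaces are comparable at large scales.**

Given $x$, use (A1) to choose $u_x$ with $a(u_x)=c(x)$. Then $U(x,u_x)=O(1)$. Since $\hat U$ is bounded below, (2) gives $\log\rho(x)\ge-B$. The same argument with (A1) for $\mathcal M$ gives $\log\rho(x)\le B$. Hence
$$U=\hat U+O(1),\qquad \tfrac12g^2+V=\tfrac12\hat g^2+\hat V+O(1). \tag{3}$$

For any $x'$ we have $U(x',u_x)\le B(1+|c(x')-c(x)|^2)$. By (3) and the lower bound on $\hat U$,
$$|\hat F(\hat c(x'),u_x)|\le B(1+|c(x')-c(x)|). \tag{4}$$
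Apply (4) at $x'$ and at $x$, and use that $\hat F$ is bi-Lipschitz. Together with the symmetric argument, this gives
$$B^{-1}\le\frac{1+|\hat c(x')-\hat c(x)|}{1+|c(x')-c(x)|}\le B. \tag{5}$$

**Step 2: Most short moves along a level set of $\hat c_1$ barely change $c_1$.**

Suppose that $c(x)\notin Z_\ell$, that $\hat c_1(x')=\hat c_1(x)$, and that $|\hat c(x')-\hat c(x)|\le1$. Evaluate everything at $u_x$. By (4) and (5), $F$ and $\hat F$ are $O(1)$ at both frames. By Lemma A.2, so are $V$ and $\hat V$. Since $\hat g(x')=\hat g(x)$, equation (3) gives
$$g(x')^2-g(x)^2=O(1).$$
We have $|g(x)|>\ell/\Lambda$ because $c(x)\notin Z_\ell$, and $|g(x')-g(x)|\le B$ by (5). For $\ell$ larger than some constant $\ell_0$, it follows that $|g(x')+g(x)|\ge\ell/\Lambda$. Dividing by this factor, we get
$$|c_1(x')-c_1(x)|\le B/\ell. \tag{6}$$

**Step 3: Long moves along a level set of $\hat c_1$ change $c_1$ sublinearly.**

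We claim that
$$D(R):=\sup\big\{|c_1(x)-c_1(x')|:\ \hat c_1(x)=\hat c_1(x'),\ |\hat c(x)|,|\hat c(x')|\le R\big\}=o(R). \tag{7}$$
Fix $\ell>\ell_0$ and $\delta\in(0,1)$, and take $x,x'$ as in (7). Let $N=\lceil2R\rceil$, and let $z_0,\dots,z_N$ be equally spaced points on the segment from $\hat c(x)$ to $\hat c(x')$. Draw $v$ uniformly from the ball of radius $\delta R$, draw $\hat E$ independently, and set $x_s=\hat h(z_s+v,\hat E)$. For each $s$,
$$\Pr[c(x_s)\in Z_\ell]\le\pi_R:=\frac{\hat\lambda\{|\hat c|\le2R,\ c\in Z_\ell\}}{\hat\lambda\{|\hat c|\le\delta R\}}.$$
By (5) and the boundedness of $\log\rho$, for large $R$,
$$\pi_R\le B\,\frac{\operatorname{vol}(Z_\ell\cap\{|c|\le BR\})}{\operatorname{vol}\{|c|\le\delta R/B\}}.$$
By (A2), $\pi_R\to0$.

For some outcome of the draw, at most $\pi_RN$ of the frames $x_0,\dots,x_{N-1}$ have their state in $Z_\ell$. Follow the chain $x,x_0,\dots,x_N,x'$. Bound the two end moves and the moves from these exceptional frames by (5), and all other moves by (6). This yields
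$$D(R)\le B\big(1+\delta R+\pi_RN+N/\ell\big).$$
Thus $\limsup D(R)/R\le B(\delta+1/\ell)$, with $B$ independent of $\delta$ and $\ell$. This proves (7).

**Step 4: The level sets coincide exactly.**

Fix any frame $x^0$, take $u_n$ from (A3), and evaluate everything at $u_n$. Let $\tau_n=|g(x^0)|$. This is comparable to $|m_1(u_n)|$ and tends to infinity. By (A3), $|F_{-1}|=o(\tau_n)$ at $x^0$. So (3) gives
$$\tfrac12\hat g(x^0)^2+\hat V(x^0)=\tfrac12\tau_n^2+o(\tau_n^2). \tag{8}$$
In particular, $|\hat F_{-1}|=O(\tau_n)$ at $x^0$.

The map $\hat F^{\{1\}}$ is a bi-Lipschitz bijection. So there is a frame $x_n$ with
$$\hat c_1(x_n)=\hat c_1(x^0),\qquad \hat F_{-1}(\hat c(x_n),u_n)=0,\qquad|\hat c(x_n)|=O(\tau_n).$$
By (7), $|g(x_n)|=\tau_n+o(\tau_n)$. At $x_n$, the term $\hat V$ is $O(1)$ and $V$ is bounded below. Hence (3) gives
$$\tfrac12\hat g(x^0)^2=\tfrac12\hat g(x_n)^2\ge\tfrac12\tau_n^2-o(\tau_n^2).$$
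Comparing with (8), we obtain
$$|\hat g(x^0)|=\tau_n+o(\tau_n),\qquad|\hat F_{-1}(\hat c(x^0),u_n)|=o(\tau_n).$$

Now fix a second frame $x$. The values of $F_{-1}$ at $x$ and $x^0$ have norm $o(\tau_n)$, and their distance is bounded in $n$. The gradient bound of Lemma A.2 gives $V(x)-V(x^0)=o(\tau_n)$. The same now holds for $\hat V$. Subtracting (3) at the two frames,
$$g(x)^2-g(x^0)^2=\hat g(x)^2-\hat g(x^0)^2+o(\tau_n).$$
Factor both differences of squares and divide by $2\tau_n$. This gives
$$|g(x)-g(x^0)|-|\hat g(x)-\hat g(x^0)|\longrightarrow0.$$
Since $G_1$ and $\hat G_1$ are bi-Lipschitz uniformly in $u$,
$$B^{-1}|c_1(x)-c_1(x^0)|\le|\hat c_1(x)-\hat c_1(x^0)|\le B\,|c_1(x)-c_1(x^0)|.$$
The frames $x,x^0$ were arbitrary, and both coordinates range over $\mathbb R$. Hence $\hat c_1=T(c_1)$ for a bi-Lipschitz bijection $T$. ∎

### A.3 Theorem 3.4 - Proof

**Step 1: Passing to common coordinates.**

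By Theorem 3.3, each $C_i$ is identified by the target of its regime. These targets are therefore distinct, and after relabelling $\hat c_i=T_i(c_i)$. Let $\varsigma_i=1$ if $T_i$ increases and $\varsigma_i=-1$ otherwise.

Fix $u$; constants may now depend on it. Both $G_i$ and $\varsigma_i\hat G_i\circ T_i$ are increasing and send the law of $C_i$ in regime $\{i\}$ to $\mathcal N(0,1)$. So they are equal. In particular, $T_i$ is $C^1$ and bi-Lipschitz.

Set $\tilde F_i=\varsigma_i\hat F_i\circ T$. It remains to show that $\tilde F=F$. Let $N=(DF)^{-1}$ and $\tilde N=(D\tilde F)^{-1}$. The principal minors of $DF$ and $D\tilde F$ are positive by diagonal dominance, and bounded away from $0$ and $\infty$ by regularity. So $N_{ii},\tilde N_{ii}\in[B^{-1},B]$. Lemma 3.1 with $S=\{i\}$ gives
$$\tilde N_{ii}=N_{ii}\exp\big(\tfrac12(F_i^2-\tilde F_i^2)\big). \tag{9}$$

**Step 2: The difference is bounded.**

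By (9), $\big||F_i|-|\tilde F_i|\big|\le B$. Both functions increase along lines parallel to the $i$-th axis, and $|\tilde F_i|\le B$ at the zero of $F_i$ on such a line. Hence $\tilde F_i\ge-B$ where $F_i\ge0$, and $\tilde F_i\le B$ where $F_i\le0$. Therefore $|F_i-\tilde F_i|\le3B$.

**Step 3: The difference vanishes.**

Let $\phi=F^{-1}$ and $\tilde\phi=\tilde F^{-1}$, and put
$$d=\tilde\phi-\phi,\qquad v(\epsilon)=F(\tilde\phi(\epsilon))-\epsilon=F(\tilde\phi(\epsilon))-F(\phi(\epsilon)).$$
By Step 2, $v$ and $d$ are bounded. By (9),
$$\partial_i\tilde\phi_i=N_{ii}(\tilde\phi)\,e^{\epsilon_iv_i+v_i^2/2},\qquad\partial_i\phi_i=N_{ii}(\phi).$$
Both derivatives lie in $[B^{-1},B]$, and $\log N_{ii}$ is Lipschitz. The mean value theorem for the logarithm gives
$$\partial_id_i=\mu_i\,(\epsilon_iv_i+e_i),\qquad\mu_i\in[B^{-1},B],\qquad|e_i|\le B\|d(\epsilon)\|_\infty .$$

At a point where $|d_i|=\|d(\epsilon)\|_\infty>0$, integrate $DF_i$ along the segment from $\phi(\epsilon)$ to $\tilde\phi(\epsilon)$. Diagonal dominance gives $v_i/d_i\in[B^{-1},B]$. So there is an $s_0$ such that, at all such points,
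$$\frac{\partial_id_i}{d_i}\le\begin{cases}-1&\text{if }\epsilon_i\le-s_0,\\ B(1+|\epsilon_i|)&\text{otherwise.}\end{cases} \tag{10}$$
Let $\omega(s)=B'e^s-s/2$, with $B'$ so large that $\omega'(\epsilon_i)$ always exceeds the right side of (10).

Suppose $d\not\equiv0$. Since $\omega(s)\to\infty$ as $|s|\to\infty$, the function $|d_i(\epsilon)|\exp(-\sum_j\omega(\epsilon_j))$ attains a positive maximum over $(i,\epsilon)$. There $|d_i|=\|d(\epsilon)\|_\infty$ and $\partial_id_i/d_i=\omega'(\epsilon_i)$. This contradicts (10). Hence $\tilde F=F$. ∎

### A.4 Theorem 3.5 - Proof

**Step 1: Comparing unobserved regimes.**

We have $-2\log p_S=|F^S|^2+O(1)$, and $|F^S|^2$ is an affine function of the indicator $1_S$. In both systems,
$$1_{[K]}=\Big(1-\frac Lr\Big)1_\emptyset+\frac1r\sum_e1_{S_e},\qquad1_{S_e^c}=1_{[K]}+1_\emptyset-1_{S_e}.$$
In each identity the coefficients sum to one. By Lemma A.1, for the fully intervened regime and for each complement $S_e^c$,
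$$|F^S|^2=|\hat F^{\hat S}|^2-2\log\rho+O(1), \tag{11}$$
where $\hat S$ is the corresponding target set of $\mathcal M$.

In particular, $P_S\le B\hat P_{\hat S}$ for these regimes. The vector $F^S$ is standard Gaussian under $P_S$, and $\hat F^{\hat S}$ is standard Gaussian under $\hat P_{\hat S}$. So for some $R$ independent of $u$, the events $|F^S|\le R$ and $|\hat F^{\hat S}|\le R$ both have $P_S$-probability above $1/2$. They intersect. Hence there is a frame $x_S(u)$ with
$$c(x_S(u))=a^S(u)+O(1),\qquad\hat c(x_S(u))=\hat a^{\hat S}(u)+O(1). \tag{12}$$

**Step 2: Obtaining an additive relation.**

Fix a coordinate $j$ of $\mathcal M$ and a frame $x^0$. Let $\hat m(u_n)$ escape along axis $j$. Write
$$G_k(c_k,u_n)=\gamma_{kn}+H_{kn}(c_k),\qquad H_{kn}(c_k(x^0))=0,$$
and likewise for $\mathcal M$. For the fully intervened regime, subtract (11) at $x^0$ from (11) at $x$. For each fixed $x$, this shows that
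$$\sum_k\gamma_{kn}H_{kn}(c_k(x))-\sum_l\hat\gamma_{ln}\hat H_{ln}(\hat c_l(x))$$
is bounded in $n$. Moreover, $|\hat\gamma_{jn}|\to\infty$ and $\hat\gamma_{ln}=o(|\hat\gamma_{jn}|)$ for $l\neq j$.

Divide by the largest absolute value among the coefficients, and pass to a subsequence by the Arzelà–Ascoli theorem. We obtain increasing bi-Lipschitz functions $H_k,\hat H$ and coefficients, not all zero, with
$$\hat\theta\,\hat H(\hat c_j(x))=\sum_k\theta_kH_k(c_k(x))\qquad\text{for all }x. \tag{13}$$
Since $c(x)$ ranges over all of $\mathbb R^K$, we have $\hat\theta\ne0$.

**Step 3: Removing the other variables.**

Suppose $k\in S_e$ and $j\notin\hat S_e$. Let $\Delta^e(u_n)$ escape along axis $k$, and compare (13) at $x_{[K]}(u_n)$ and at $x_{S_e^c}(u_n)$. By (12), $\hat c_j=\hat m_j(u_n)+O(1)$ at both frames, while their states $c$ differ by $\Delta^e(u_n)+O(1)$. This forces $\theta_k=0$.

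So $\theta_k\neq0$ implies that the signature of $k$ is contained in that of $j$. Both have size $r$, so they are equal. Thus $\hat c_j$ is a Lipschitz function of the coordinates of $c$ with its signature. Such coordinates exist because $\hat c_j$ is not constant. Exchanging the two systems gives the inverse map. ∎

### A.5 Theorem 4.2 - Proof

The main step is algebraic.

**Lemma A.3.** *If two faithful matrices $M,M'$ have the same principal minors of order at most three, then all their principal minors agree.*

*Proof.* For $|T|\ge2$, let $s_T(M)$ be the sum of $w_M(\gamma)$ over all cycles with vertex set $T$. Principal minors are polynomials in these sums and the diagonal entries. So it suffices to show that $s_T(M)=s_T(M')$.

Writing $\partial_k=\partial/\partial y_k$, the matrix $M(y)$ satisfies
$$\partial_kM_{ij}=-M_{ik}M_{kj}. \tag{14}$$
For $k\notin\gamma$, the product rule gives
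$$\partial_kw_M(\gamma)=-\sum_{\gamma'}w_M(\gamma'), \tag{15}$$
where $\gamma'$ runs over all insertions of $k$ into $\gamma$. Summing over cycles, $s_{T\cup\{k\}}=-\partial_ks_T$ for $k\notin T$.

We will construct a family $Q(y)$ that satisfies (15), has the 2-cycle weights of $M(y)$, and has the cycle weights of $M'$ at $y=0$. Induction on $|T|$ then gives $s_T(Q(y))=s_T(M(y))$, which proves the lemma.

*Reduction to nonzero entries.* By (14) and faithfulness, $M_{ik}M_{kj}\ne0$ implies $M_{ij}\ne0$ for distinct $i,j,k$. The same holds for $M'$. So the relation "$i=j$ or $M_{ij}M_{ji}\ne0$" is an equivalence, and every cycle of nonzero weight lies in one class. Since $M_{ij}M_{ji}=M'_{ij}M'_{ji}$, the two matrices have the same classes. We work within one class, where all off-diagonal entries are nonzero. By triangulation, the weights of 2-cycles and 3-cycles then determine all cycle weights.

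*Colouring the triples.* Put
$$\alpha(ijk)=\frac{w_{M'}(ijk)}{w_M(ijk)},\qquad\sigma(ijk)=\frac{w_M(ikj)}{w_M(ijk)}.$$
The weights of the two orientations of a triangle have the same sum and product in $M$ as in $M'$. So $\alpha\in\{1,\sigma\}$. Call a triple *red* if $\alpha=\sigma\ne1$, *blue* if $\alpha=1\ne\sigma$, and *white* if $\sigma=1$.

Each of $\alpha$, $\sigma$ and $\sigma/\alpha$ has the form $\tau_{ij}\tau_{jk}\tau_{ki}$ with $\tau_{ij}\tau_{ji}=1$. So each satisfies the identity
$$\alpha(ijk)\,\alpha(ikl)=\alpha(ijl)\,\alpha(jkl). \tag{16}$$
A set of four indices therefore cannot contain exactly one red triple or exactly one blue triple. It has no red triple, or no blue triple, or two of each. In the last, *mixed* case, we name the indices so that $123,124$ are red and $134,234$ are blue. Then (16) reads $\sigma(123)=\sigma(124)$, which is equivalent to
$$\chi:=\frac{M_{13}M_{24}}{M_{14}M_{23}}=\frac{M_{31}M_{42}}{M_{41}M_{32}}. \tag{17}$$
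This is the coincidence for the cycle $(1324)$, so it persists for $M(y)$. White triples also keep $\sigma=1$.

*Constructing $Q$.* From now on, evaluate $M$ and $\sigma$ at $y$ near $0$. Let $\alpha_y=\sigma$ on red triples and $\alpha_y=1$ on the others. In each of the three cases, $\alpha_y$ satisfies (16).

Fix an index $o$. For $i\ne j$, set $Q_{ij}=\alpha_y(oij)M_{ij}$, with factor $1$ if $o\in\{i,j\}$. By (16), $w_Q=\alpha_yw_M$ on triangles, and $w_Q=w_M$ on 2-cycles. In particular, $Q(0)$ has the cycle weights of $M'$.

*Verifying (15) for $Q$.* The identity says that $\partial_k\log|Q_{ij}|+Q_{ik}Q_{kj}/Q_{ij}$ sums to zero along $\gamma$. By triangulation, it suffices to check 2-cycles and 3-cycles. For 2-cycles it holds because $Q$ and $M$ have the same sum of weights over the two orientations of each triangle.

For a 3-cycle, only four indices are involved. If they contain no red triple, then $w_Q(\gamma)=w_M(\gamma)$ for all cycles on them. If they contain no blue triple, then $w_Q(\gamma)=w_M(\bar\gamma)$. In both cases (15) carries over from $M$.

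In the mixed case, take the logarithmic derivative of (17) with respect to $y_1$. By (14),
$$\frac{M_{21}M_{13}}{M_{23}}\,(1-\chi^{-1})=\frac{M_{12}M_{31}}{M_{32}}\,(1-\chi^{-1}).$$
The ratio of the two prefactors is $\sigma(123)\ne1$. Hence $\chi=1$, and so $M_{42}/M_{41}=M_{32}/M_{31}$. This gives
$$w_M(1342)=\sigma(123)\,w_M(1234).$$

Consider the blue cycle $(134)$ and $k=2$. The insertions are $(1234)$, $(1324)$ and $(1342)$. On these cycles, $w_Q/w_M$ equals $\sigma(123)$, $1$ and $\sigma(123)^{-1}$, respectively. So passing from $M$ to $Q$ exchanges the first and third weights and preserves the sum. Since $w_Q(134)=w_M(134)$, identity (15) holds for $Q$.

The other blue cycles follow by exchanging $1\leftrightarrow2$ or $3\leftrightarrow4$. The red cycles follow by applying the same argument to $Q^\top$. This replaces $\alpha_y$ by $\sigma/\alpha_y$ and exchanges the colours, and (15) is invariant under transposition. ∎

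**Part 1: All regimes agree.** By Lemma 3.1, the likelihood ratios at $(x,u)$ are the principal minors of $M=DA^{-1}$, with $D$ positive and diagonal. We have $M(y)=D(A+D\operatorname{diag}y)^{-1}$, and scaling rows preserves coincidences. So $M$ and $\hat M$ are faithful almost everywhere. By Lemma A.3, all likelihood ratios agree almost everywhere, and by continuity everywhere.

**Part 2: The variables and the graph agree.** We follow the argument of Hyvärinen et al. (2019). In the regime $[K]$,
$$\sum_i\log q_i(c_i\mid u)=\sum_j\log\hat q_j(\hat c_j\mid u)+\log\rho(x).$$
Differentiate with respect to $\hat c_j$ and $\hat c_l$, for $j\ne l$. The coefficient of $\partial_i^2\log q_i$ is $(\partial c_i/\partial\hat c_j)(\partial c_i/\partial\hat c_l)$, and it vanishes by linear independence. So the invertible Jacobian $\partial c/\partial\hat c$ has exactly one nonzero entry in each row and column. By connectedness, this pattern is constant. Hence each $\hat C_j$ identifies some $C_i$.

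If $i\ne j$, then $\hat C_j$ is targeted in both $[K]$ and $[K]\setminus\{i\}$. So $C_i$ has the same law in these two regimes for all $u$, contrary to the assumption. Thus $i=j$. Finally, $p_{[K]\setminus\{i\}}/\prod_{j\ne i}q_j$ is the conditional density of $C_i$, which determines its parents.

**Part 3: Pairs do not suffice.** On $(\mathbb R/\mathbb Z)^4$, let $h$ be the identity and let $\epsilon$ be uniform. With $\psi(z)=\sin(2\pi z)/30$, define
$$F_1=c_1+\psi(c_1+c_2+c_3+c_4),\quad F_2=c_1+c_2,\quad F_3=c_2+c_3,\quad F_4=c_1+c_2-c_3+c_4 .$$
Let $G_i=c_i-c_i(u)$, and give $\eta_i$ a density proportional to $e^{\cos2\pi\eta_i}$. Put $\vartheta=\psi'(c_1+\dots+c_4)$, so that $|\vartheta|<1/4$. A direct computation gives $\det A_T=1+n_T\vartheta$, where
$$n_{1234}=2,\qquad n_{123}=n_{13}=n_1=1,\qquad n_T=0\ \text{ otherwise.}$$
Each $F^S$ is thus an orientation-preserving local diffeomorphism of the torus. It has degree one, so it is a diffeomorphism.

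With $s=\vartheta/(1+2\vartheta)$,
$$A^{-1}=\begin{pmatrix}1-2s&2s&-2s&-s\\2s-1&1-2s&2s&s\\1-2s&2s-1&1-2s&-s\\1-2s&2s-2&1-2s&1-s\end{pmatrix}.$$
No coincidence holds identically in $s$. Indeed, no entry is the zero polynomial. The weights of a 3-cycle or 4-cycle and its reverse vanish to different orders at $s=0$, except for $(1243)$ and $(1324)$. For each of these two, exactly one orientation vanishes at $s=1$. So coincidences occur for only finitely many values of $\vartheta$, and the system is faithful.

The conditions of Part 2 also hold. The derivatives of $\log q_i$ are multiples of the sine and cosine of $2\pi(c_i-c_i(u))$, which gives linear independence. In the regime $[K]\setminus\{i\}$, the density of $C_i$ lies in $[3/4,5/4]$, whereas $q_i$ varies by a factor $e^2$.

Let $\mathcal M$ be the system obtained by exchanging the indices $1$ and $3$ in the definition of $F$. It is faithful as well. The numbers $n_T$ with $|T|\ge2$ are invariant under this exchange. By (1), the two systems therefore agree on all regimes with $|S|\le2$.

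They differ for $S=\{2,3,4\}$. In $\mathcal S$, the conditional density of $C_1$ is $1+\vartheta$, so $C_1$ has three instantaneous parents. In $\mathcal M$, it is uniform, so $C_1$ has none. ∎
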